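# A Short Proof of the Streaming Guarantees for Maximizing a Monotone DR-Submodular Function on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nguyen, Pham, Le and Snášel gave two streaming guarantees for monotone DR-submodular maximization under a cardinality constraint. The first is ratio $1/2-\epsilon$ in one pass with $O(\frac n\epsilon\log(\frac{\log B}{\epsilon})\log k)$ queries. The second is ratio $1-1/e-\epsilon$ in $O(1/\epsilon)$ passes with $O(\frac n\epsilon\log B)$ queries. The longest part of their proof analyzes a separate algorithm that estimates the optimal value, and the simplest set-function proofs known to us also need such an algorithm. We show that it can be dropped. We let a guess of the one-pass algorithm miss the beginning of the stream, and we bound the missed part by induction, using the one-pass guarantee itself. The one-pass algorithm then becomes cheap enough to supply the estimate. Both guarantees follow from one lemma and two short inductions, with slightly better query bounds.

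**Keywords:** DR-submodular function; integer lattice; streaming algorithm; query complexity

**MSC:** 68W25; 68W27; 90C27

## 1. Introduction

In problems such as budget allocation, one decides how many units of each item to take, and every further unit is worth less than the previous one [1]. The usual model is a monotone function $f:\mathbb Z_+^E\to\mathbb R_+$ that is *DR-submodular*, meaning that

$$f(\mathbf x+\chi_e)-f(\mathbf x)\ \ge\ f(\mathbf y+\chi_e)-f(\mathbf y)\qquad\text{for all }\mathbf x\le\mathbf y,\ e\in E. \tag{1}$$

Here $E$ has $n$ elements and $\chi_e$ is the unit vector of $e$. The MDRSCa problem asks for the best vector that has at most $k$ units in total and respects given coordinate bounds, the largest of which is $B$. Nguyen et al. [2] established the following guarantees for it.

**Main Theorem** ([2], Theorems 2 and 4). *The MDRSCa problem has deterministic streaming algorithms with*

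1. *ratio $1/2-\epsilon$, one pass, and $O(\frac n\epsilon\log(\frac{\log B}{\epsilon})\log k)$ queries;*
2. *ratio $1-1/e-\epsilon$, $O(1/\epsilon)$ passes, and $O(\frac n\epsilon\log B)$ queries.*

The second algorithm starts from a constant-factor estimate of the optimal value. The first algorithm produces such an estimate, but its factor $\log k$ is too expensive for part 2. Therefore [2] uses a third algorithm, Stepping-Stone. It overspends the budget under a moving threshold and then keeps the last $k$ units. Its analysis takes three lemmas and a theorem.

**Our contribution.** We give a self-contained proof of both parts that has no third algorithm.

- We keep only the guesses in a short window above the best value found so far. A guess that enters the window late has missed a prefix on which the algorithm found little value. By induction, that prefix contains little value. Hence the length of the window need not depend on $k$ (Theorem 1).
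- At a fixed accuracy, the same algorithm is a $1/3$-approximation with $O(n\log\log B)$ queries. Threshold greedy, started from this estimate, gives part 2 (Theorem 2).

Our algorithms are variants of StrDRS1 and StrDRS2 from [2]. We prove the guarantees above for these variants and do not analyze the original pseudocode. As Table 1 shows, no bound is weakened.

**Table 1.** Guarantees for the MDRSCa problem, where $q=\min\{\log B,\ \log(\frac{\log B}{\epsilon})\}$.

| Reference | Pass | Ratio | Query Complexity |
|---|---|---|---|
| StrDRS1 [2] | 1 | $1/2-\epsilon$ | $O(\frac n\epsilon\log(\frac{\log B}\epsilon)\log k)$ |
| Theorem 1 | 1 | $1/2-\epsilon$ | $O(\frac n\epsilon\, q\log\min\{k,\frac1\epsilon\})$ |
| StrDRS2 [2] | $O(1/\epsilon)$ | $1-1/e-\epsilon$ | $O(\frac n\epsilon\log B)$ |
| Theorem 2 | $\lceil 6/\epsilon\rceil+1$ | $1-1/e-\epsilon$ | $O(\frac n\epsilon\, q)$ |

**Organization.** Earlier work and the ideas we borrow are described in Section 2, and notation is fixed in Section 3. The proof occupies Section 4. Section 5 compares it with earlier proofs, and Section 6 concludes.

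## 2. Related Work

For set functions, Nemhauser et al. [3] obtained the ratio $1-1/e$ by showing that the greedy algorithm shrinks its gap to the optimum geometrically. Badanidiyuru and Vondrák [4] replaced greedy selection by decreasing thresholds. The proof of our Theorem 2 is this standard argument, with equally spaced thresholds. Badanidiyuru et al. [5] introduced Sieve-Streaming, which reaches $1/2-\epsilon$ in one pass with $O(\frac1\epsilon\log k)$ parallel guesses. Kazemi et al. [6] used the best value found so far to discard small guesses. Their algorithm is the closest to our Algorithm 2, which also uses that value to postpone large guesses.

Kuhnle [7] and, independently, Li et al. [8] reached $1-1/e-\epsilon$ with $O(n/\epsilon)$ queries. Both first estimate the optimum by growing a possibly infeasible set $S$ under the threshold $f(S)/k$, and both analyze it by comparing $S$ with its last elements. These are the simplest proofs we know of the set case of part 2.

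On the integer lattice, Soma and Yoshida [1] combined decreasing thresholds with a binary search for the number of copies. Zhang et al. [9] adapted the sieve. Nguyen et al. [2] search over a geometric grid of multiplicities, which we adopt. We round upward on this grid and let the good copies pay for the surplus, as in the batch sampling of [6]. The general reduction of Ene and Nguyen [10] turns the cardinality constraint into a knapsack constraint, so it does not directly transfer the results above. Estimation by overspending and truncation also appears in the work of Tran and Pham [11] on non-monotone functions.

Keeping a bounded range of guesses, and charging the past to a much smaller scale, is a known idea in streaming clustering. It underlies the doubling algorithm of Charikar et al. [12] and its refinements by McCutchen and Khuller [13] and Guha [14]. Our induction applies this idea to the sieve. For set functions, Hajiaghayi et al. ([15], Theorem 1.8) recently obtained ratio $1/2-\epsilon$ in one pass with $O_\epsilon(1)$ queries per element, even under a knapsack constraint, by an argument that uses Ramsey's theorem. We therefore do not claim independence of $k$ as new for set functions. None of the cited results is used in our proof.

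## 3. Preliminaries

### 3.1. Notation

The elements $e_1,\dots,e_n$ of $E$ arrive in this order, each with its bound $\mathbf B(e)\in\mathbb Z_+$. Let $B=\max_e\mathbf B(e)$. We write $\|\mathbf x\|_1=\sum_e\mathbf x(e)$ and $f(\mathbf y|\mathbf x)=f(\mathbf x+\mathbf y)-f(\mathbf x)$, and $\mathbf x\vee\mathbf y$ is the coordinate-wise maximum. A query is one evaluation of $f$. In complexity bounds, every logarithm is taken to be at least 1, and

$$q(\delta)=\min\Big\{\log B,\ \log\Big(\frac{\log B}{\delta}\Big)\Big\}.$$

### 3.2. Definition

**Definition 1** (MDRSCa problem). Let $f:\mathbb Z_+^E\to\mathbb R_+$ be nondecreasing and satisfy (1), and let $k\ge1$ be an integer. A vector $\mathbf x\in\mathbb Z_+^E$ is *feasible* if $\mathbf x\le\mathbf B$ and $\|\mathbf x\|_1\le k$. The problem is to maximize $f$ over the feasible vectors.

For $A\subseteq E$, let $\mathrm{OPT}(A)$ be the largest value of a feasible vector supported in $A$, and let $\mathrm{OPT}=\mathrm{OPT}(E)$. Adding the units of $\mathbf y$ one at a time and applying (1) gives

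$$f(\mathbf y|\mathbf x)\le\sum_{e\in E}\mathbf y(e)\,f(\chi_e|\mathbf x). \tag{2}$$

In the same way, $f(\mathbf y|\mathbf x)\le f(\mathbf y|\mathbf 0)\le f(\mathbf y)$. Splitting an optimal vector therefore gives, for disjoint $A$ and $A'$,

$$\mathrm{OPT}(A\cup A')\le \mathrm{OPT}(A)+\mathrm{OPT}(A'). \tag{3}$$

## 4. Proposed Algorithm

### 4.1. Choosing the Number of Copies

**Algorithm description.** Both streaming algorithms use the following step. It adds copies of $e$ until their marginal gain falls below roughly $v/k$ or there is no more room.

> **Algorithm 1:** $\mathrm{Add}_\delta(\mathbf x,e,v)$
>
> **Input:** a feasible $\mathbf x$, $e\in E$, $v\ge0$, $\delta\in(0,1]$
>
> 1. $r\leftarrow\min\{\mathbf B(e)-\mathbf x(e),\ k-\|\mathbf x\|_1\}$
> 2. $I\leftarrow\{0,r\}\cup\{\lfloor(1+\delta)^i\rfloor: i\in\mathbb Z_+,\ (1+\delta)^i\le r\}$
> 3. Call $t\in\{0,\dots,r\}$ a *stop* if $t=r$ or $f(\chi_e|\mathbf x+t\chi_e)<(1+\delta)v/k$
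> 4. Find the least stop $t$ in $I$ by binary search
> 5. **return** the feasible vector $\mathbf x+t\chi_e$

**Theoretical analysis.** The next lemma gives the cost of this step, the value of the copies it takes, and a bound on the value of those it leaves.

**Lemma 1.**

*(a) A call of $\mathrm{Add}_\delta(\mathbf x,e,v)$ makes $O(q(\delta))$ queries.*

*(b) If the call adds $t$ copies, it raises $f$ by at least $tv/k$.*

*(c) Let $\|\mathbf y\|_1<k$ and $A\subseteq E$. Suppose that for each $e\in A$, some call $\mathrm{Add}_\delta(\cdot,e,v)$ returned a vector $\mathbf y_e\le\mathbf y$. Then $\mathrm{OPT}(A)\le f(\mathbf y)+(1+\delta)v$.*

**Proof.** (a) By (1), the stops form an interval $\{t^*,\dots,r\}$, so binary search applies. The size of $I$ is at most $B+1$ and is also $O(\frac1\delta\log B)$.

(b) If $t^*=0$, then $t=0$. Otherwise some power $z$ of $1+\delta$ lies in $[t^*,(1+\delta)t^*)$, and $\min\{\lfloor z\rfloor,r\}$ is a stop in $I$. Thus $t^*\le t\le(1+\delta)t^*$. The first $t^*$ copies together gain at least $t^*(1+\delta)v/k\ge tv/k$, and the others do not decrease $f$.

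(c) Let $\mathbf o$ attain $\mathrm{OPT}(A)$. If $\mathbf o(e)>\mathbf y(e)$, then $e\in A$, $\mathbf y_e(e)<\mathbf B(e)$ and $\|\mathbf y_e\|_1<k$. So the call for $e$ had $t<r$, and $f(\chi_e|\mathbf y)\le f(\chi_e|\mathbf y_e)<(1+\delta)v/k$. Since $\|\mathbf o\|_1\le k$, inequality (2) gives $f(\mathbf o)\le f(\mathbf o\vee\mathbf y)\le f(\mathbf y)+(1+\delta)v$. $\square$

### 4.2. Streaming Algorithm with Approximation Ratio of $(1/2-\epsilon)$

**Algorithm description.** A *guess* is a number $v=(1+\delta)^i$ with $i\in\mathbb Z$. Each guess has a vector $\mathbf x^v$, initially $\mathbf 0$, and $\mathbf s$ is the best vector found so far. An arriving element is offered only to the guesses in the window $(m,m/\delta]$, where $m$ is the value of $\mathbf s$ in line 4. Since $m$ never decreases, $\mathbf x^v$ needs to be stored only while $v$ is in the window.

> **Algorithm 2:** $\mathrm{OnePass}(\delta)$
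>
> **Input:** $f,\mathbf B,k$ and $\delta\in(0,1/8]$
>
> 1. $\mathbf s\leftarrow\mathbf 0$
> 2. **foreach** $e\in E$ **do**
> 3. $\quad\mathbf s\leftarrow$ the better of $\mathbf s$ and $\min\{\mathbf B(e),k\}\chi_e$
> 4. $\quad m\leftarrow f(\mathbf s)$
> 5. $\quad$**foreach** guess $v$ with $m<v\le m/\delta$ **do**
> 6. $\qquad\mathbf x^v\leftarrow\mathrm{Add}_\delta(\mathbf x^v,e,v)$
> 7. $\qquad\mathbf s\leftarrow$ the better of $\mathbf s$ and $\mathbf x^v$
> 8. **return** $\mathbf s$

**Theoretical analysis.** We examine the least guess above the returned value. Lemma 1 bounds the part of the stream that this guess saw, and induction bounds the part that it missed.

**Theorem 1.** *Algorithm 2 makes one pass and $O(\frac n\delta\,q(\delta)\log\min\{k,\frac1\delta\})$ queries. It returns a feasible $\mathbf s$ with*

$$\mathrm{OPT}\le(2+8\delta)f(\mathbf s)\le 3f(\mathbf s). \tag{4}$$

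**Proof.** We prove (4) by induction on $n$. The case $n=0$ is trivial. Let $L$ be the final value of $f(\mathbf s)$. Line 3 ensures that $\mathrm{OPT}(\{e\})\le m\le L$ while $e$ is processed. If $L=0$, then $\mathrm{OPT}=0$ by (3). Otherwise, let $v$ be the guess with $L<v\le(1+\delta)L$.

Since $m$ never decreases and stays below $v$, the elements offered to $v$ form a suffix $e_{j+1},\dots,e_n$, where $0\le j\le n$. By Lemma 1(b),

$$\|\mathbf x^v\|_1\,v/k\le f(\mathbf x^v)\le L<v.$$

So $\|\mathbf x^v\|_1<k$, and Lemma 1(c) gives

$$\mathrm{OPT}(\{e_{j+1},\dots,e_n\})\le L+(1+\delta)v. \tag{5}$$

Suppose $j\ge1$, and let $m_j$ be the value of $m$ at $e_j$. As $e_j$ was not offered to $v$, we have $m_j<\delta v$. The run on the shorter stream $e_1,\dots,e_{j-1}$ is an initial part of the present run, so its output has value at most $m_j$. By (3) and the induction hypothesis,

$$\mathrm{OPT}(\{e_1,\dots,e_j\})\le 3m_j+\mathrm{OPT}(\{e_j\})\le 4m_j<4\delta v. \tag{6}$$

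Adding (5) and (6) by means of (3), or using (5) alone if $j=0$, we obtain

$$\mathrm{OPT}\le L+(1+5\delta)v\le\big(1+(1+5\delta)(1+\delta)\big)L\le(2+8\delta)L.$$

It remains to count queries. A call with $v>km$ adds nothing, because either $r=0$ or $f(\chi_e|\mathbf x^v)\le f(\chi_e)\le m<v/k$. Such calls are skipped without any query. This leaves $O(\frac1\delta\log\min\{k,\frac1\delta\})$ calls per element, each costing $O(q(\delta))$ queries by Lemma 1(a). $\square$

For $\epsilon\in(0,1/2)$, the choice $\delta=\epsilon/4$ gives ratio $1/(2+2\epsilon)\ge1/2-\epsilon$. This proves part 1 of the Main Theorem.

### 4.3. Streaming Algorithm with Approximation Ratio of $(1-1/e-\epsilon)$

**Algorithm description.** The first pass is Algorithm 2 at a fixed accuracy. The remaining passes build a single vector while the threshold falls to zero in equal steps. Only $O(1)$ feasible vectors are stored at any time.

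> **Algorithm 3:** $\mathrm{MultiPass}(\epsilon)$
>
> **Input:** $f,\mathbf B,k$ and $\epsilon\in(0,1)$
>
> 1. $\Gamma\leftarrow f(\mathrm{OnePass}(1/8))$
> 2. $p\leftarrow\lceil6/\epsilon\rceil$, $\ \mathbf x\leftarrow\mathbf 0$, $\ v_j\leftarrow3\Gamma(1-j/p)$ for $0\le j\le p$
> 3. **for** $j=1,\dots,p$ **do**
> 4. $\quad$**foreach** $e\in E$ **do** $\mathbf x\leftarrow\mathrm{Add}_{1/p}(\mathbf x,e,v_j)$
> 5. **return** $\mathbf x$

**Theoretical analysis.** We follow the gap between $f(\mathbf x)$ and $(1-\epsilon)\mathrm{OPT}$.

**Theorem 2.** *Algorithm 3 makes $\lceil6/\epsilon\rceil+1$ passes and $O(\frac n\epsilon\,q(\epsilon))$ queries. It returns a feasible $\mathbf x$ with $f(\mathbf x)\ge(1-1/e-\epsilon)\mathrm{OPT}$.*

**Proof.** By Theorem 1, line 1 takes one pass and $O(n\,q(1/8))=O(n\,q(\epsilon))$ queries, and it gives $\Gamma\le\mathrm{OPT}\le3\Gamma=v_0$. Each of the other $p$ passes takes $O(n\,q(\epsilon))$ queries by Lemma 1(a).

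At any moment of iteration $j$ at which $\|\mathbf x\|_1<k$, we have

$$\mathrm{OPT}-f(\mathbf x)\le(1+1/p)\,v_{j-1}\le v_j+6\Gamma/p\le v_j+\epsilon\,\mathrm{OPT}. \tag{7}$$

For $j=1$, the first inequality holds because $\mathrm{OPT}\le v_0$. For $j>1$, it is Lemma 1(c) applied to the calls of the previous pass.

Put $D=(1-\epsilon)\mathrm{OPT}-f(\mathbf x)$, so that (7) says $D\le v_j$. By Lemma 1(b), a call that adds $t\ge1$ copies replaces $D$ by at most $D-tv_j/k\le(1-t/k)D$. Initially $D\le\mathrm{OPT}$, and $0\le1-t/k\le\exp(-t/k)$. Hence, by induction on the calls,

$$D\le\exp(-\|\mathbf x\|_1/k)\,\mathrm{OPT}.$$

If the final vector has $\|\mathbf x\|_1=k$, this is the claimed ratio. Otherwise, Lemma 1(c) with $v_p=0$ gives $f(\mathbf x)\ge\mathrm{OPT}$. $\square$

Since $q(\epsilon)\le\log B$, this proves part 2 of the Main Theorem.

## 5. Comparison with Earlier Proofs

Table 2 lists where each task is carried out. The set-function proofs in the middle column would also need a step like Lemma 1 before they apply to the lattice.

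**Table 2.** The parts of the proofs.

| Task | Nguyen et al. [2] | Set functions [6,8] | This paper (after Lemma 1) |
|---|---|---|---|
| Ratio $1/2-\epsilon$ | Lemma 1, Theorems 1 and 2, and the framework of [5] | [6], Theorem 1 | Theorem 1 |
| Estimating OPT | Lemmas 2–4, Theorem 3 | [8], Observation 3.3, Lemma 3.4, Corollary 3.5 | No separate argument |
| Ratio $1-1/e-\epsilon$ | Lemma 5, Theorem 4 | [8], Lemmas 3.8 and 3.9, Theorem 3.10 | Theorem 2 |

The main saving is the second row. A sieve that creates guesses during the stream must already account for the elements that a late guess has missed. Doing this by inequality (6) makes a separate estimator unnecessary. The threshold that moves with $f(\mathbf x)$, the infeasible vector, and the comparison with its last $k$ units all disappear. So does the case in which the truncation cuts through the copies of one element, which is the most involved calculation in [2].

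For part 2 taken alone, the saving over [7,8] is smaller, since Theorem 1 then stands in place of their estimator. Even there, a single acceptance rule serves every pass, and only feasible vectors are queried. The inequality $\Gamma\le\mathrm{OPT}$ is automatic, with no truncation to analyze.

## 6. Conclusions and Future Work

We derived both streaming guarantees of [2] from one threshold lemma. The key step is to apply the one-pass guarantee to the prefix that a guess has missed, which lets the one-pass algorithm supply the estimate for the multi-pass algorithm. That step uses only the subadditivity (3), which holds for every down-closed constraint. It would be interesting to see whether it can also replace the estimation procedures used under knapsack and polymatroid constraints.
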